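# HIERARCHICAL DECOMPOSITION BY REPEATED ORDERINGS IN ALMOST ALL LINEAR ECONOMIC MODELS

Claude

*Autonomous unpublished manuscript*

Kydland showed that prices and an ordering of the divisions decentralize a linear program whose optimal basis is block triangular by divisions. In this paper the divisions may take repeated turns. For each turn the central unit names the prices, the global constraints to be balanced, and the activities to be left unchanged. No weights, goals or step sizes are delegated. For any divisional constraints, any pattern of zeros in the global constraints, and almost all values of the remaining global coefficients, the plans can then be made to converge geometrically to any optimal extreme point. With a totally unimodular matrix they reach it in finitely many turns. We also find the exact condition, a matter of parity, under which local convergence can always be obtained in a model and all of its submodels.

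## 1. Introduction

When the divisions of a firm or an economy have linear technologies and share some resources, equilibrium prices need not tell them what to do. A division's part of the global optimum may fail to be an extreme point of its own feasible set, and then no linear objective can single it out; see Baumol-Fabian [1].

The remedies differ in what is delegated besides prices. Dantzig-Wolfe [6] delegate weights on earlier proposals, and the averaging method of Larsson-Patriksson-Strömberg [10] also rests on weights. Charnes-Clower-Kortanek [4] delegate preemptive goals, which are quantities of the shared resources. Jennergren [8] uses price schedules, and Cummings et al. [5] add a strongly concave term to the objective. In these last two cases the divisional problems cease to be linear.

Kydland [9] proposed delegating an ordering. Each division decides once, and takes up the remainder of the resources of which it is the last user. His Theorem 3 says that this works if, for every division, the number of such resources equals the number of its basic variables less the number of its own constraints. The optimal basis is then block triangular. The condition fails, for instance, whenever all divisions use all resources and two of them must operate away from their extreme points. We know of no later result on linear prices and orderings that removes this restriction.

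Repeating an ordering leads to a relaxation method of the Gauss-Seidel type, and such methods may diverge. Fisher-Fuller [7] restore convergence, under a condition on principal minors, by giving each equation its own step size. The work closest to ours is that of Razaviyayn-Hong-Reyhanian-Luo [12], who let the pairing of equations with variables change at random and solve any consistent linear system with damped steps. We too let the pairing change. But a division in Kydland's procedure takes up the entire remainder, and it must stay feasible while doing so. Our starting point for undamped steps is the observation of Mundell [11] that, with two instruments and two targets, an explosive pairing becomes stable when it is reversed.

The purpose of this paper is to replace triangularity by a condition that holds for almost every model. We relax Kydland's procedure in two ways. A division may take repeated turns, with prices and assigned constraints that vary between turns, and the optimum is in general reached only in the limit. A division may also be asked to leave some activities at the levels it chose earlier. Examples show that neither the limit nor this second device can be dispensed with.

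In §2 we define repeated orderings and prove the main results. In §3 we consider changes in resources and the length of the ordering. Examples follow in §4, and §5 concludes.

## 2. Repeated Hierarchical Decomposition

The master problem is

$$\text{(M)}\qquad \begin{aligned}&\text{maximize}&&\textstyle\sum_{j=1}^p c_jx_j\\ &\text{s. t.}&&A_jx_j=d_j,\quad x_j\ge0,\qquad j=1,\dots,p,\\ &&&\textstyle\sum_{j=1}^pC_jx_j=d_0,\end{aligned}$$

with $m$ global constraints. Let $A$ be the block diagonal matrix of the $A_j$, and let $C=[C_1,\dots,C_p]$. A superscript, as in $C^R$, selects a set of global constraints. The components of $x$ are called activities. A *plan* is any $x\ge0$ satisfying the divisional constraints. It need not satisfy the global ones.

Let $\bar x$ be an optimal extreme point of (M), possibly degenerate. Let $S$ be its support and $F$ the set of plans vanishing outside $S$. For a set $J$ of activities put

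$$L(J)=\{y:Ay=0,\ y_s=0\text{ for }s\notin J\}.$$

This space is the direct sum of its divisional parts $L_j(J)$. Since $\bar x$ is extreme, $C$ is one-to-one on $L(S)$, and so $r=\dim L(S)\le m$.

Given the current plan $x$, the problem of division $j$ is

$$\text{(P)}\qquad \begin{aligned}&\text{maximize}&&\pi\xi\\ &\text{s. t.}&&A_j\xi=d_j,\quad \xi\ge0,\\ &&&C_j^R\xi=d_0^R-\textstyle\sum_{k\ne j}C_k^Rx_k,\\ &&&\xi_s=x_s,\qquad s\in H,\end{aligned}$$

where $H$ is a set of its own activities, said to be *held*. When $H$ is empty, (P) has the form of Kydland's divisional problems.

**Definition 1.** A *turn* consists of $j,\pi,R$ and $H$. It replaces $x_j$ by an optimal solution of (P). A *repeated ordering* is a finite sequence of turns, the *opening*, followed by a finite *cycle* of turns that is repeated indefinitely.

**Definition 2.** A sequence of turns *decentralizes* $\bar x$ if, from every initial plan and however ties are broken, each problem (P) has an optimal solution and the plans converge to $\bar x$ (or end at $\bar x$, if the sequence is finite). It does so *locally* if this holds for all initial plans in $F$ sufficiently near $\bar x$.

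Our prices can be arbitrarily close to those of Dantzig-Wolfe. Let $(\bar u_1,\dots,\bar u_p,\bar v)$ be an optimal dual solution and fix any $\delta>0$. For $J\subseteq S$, let $\pi_j(J)$ be $c_j-\bar vC_j$ with $\delta$ subtracted from the price of every activity outside $J$.

**LEMMA 1.** *Let $\pi=\pi_j(J)$ with $J\subseteq S$. The objective of (P) is bounded above. If some feasible solution vanishes outside $J$, the optimal solutions are exactly the feasible solutions that vanish outside $J$.*

PROOF. The vector $\sigma=\bar u_jA_j+\bar vC_j-c_j$ is nonnegative, and it vanishes on $S$ by complementary slackness. Every feasible $\xi$ satisfies $\pi\xi=\bar u_jd_j-\sigma\xi-\delta\sum_{s\notin J}\xi_s$. Q.E.D.

We first settle what a single pass can do. Let $R_j$ be the set of global constraints in which $j$ is the last division to appear.

**THEOREM 1.** *Let the divisions take one turn each, in the order $1,\dots,p$, with $R=R_j$ and nothing held. There are prices for which this decentralizes $\bar x$ if and only if $C^{R_j}$ is one-to-one on $L_j(S)$ for every $j$.*

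PROOF. Suppose that the earlier divisions have chosen their parts of $\bar x$. Then $\bar x_j$ is feasible for (P). If $C^{R_j}$ is one-to-one on $L_j(S)$, no other feasible solution vanishes outside $S$, and Lemma 1 applies with $J=S$. Otherwise there is a nonzero $y\in L_j(S)$ such that $\bar x_j\pm y$ are both feasible, and no prices make $\bar x_j$ the only optimum. Q.E.D.

This contains Theorem 3 of [9], since the square diagonal blocks of a block triangular basis are nonsingular. It also shows that further progress requires a change in the procedure. To describe what repeated turns can do we need two more definitions.

**Definition 3.** A set $J$ of activities and a set $I$ of global constraints form a *subsystem* if $C^I$ maps $L(J)$ bijectively onto $\mathbb R^I$. Its *responses* are the vectors $w^i\in L(J)$, $i\in I$, for which $C^Iw^i$ is the $i$th unit vector. They are the columns of a matrix $W$ with rows indexed by $J$. The subsystem is *divisional* if $L(J)=L_j(J)$ for some $j$, and *joint* otherwise.

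Activities on which all of $L(J)$ vanishes play no role, and we drop them from $J$. Thus $W$ has no zero row.

**Definition 4.** A joint subsystem is *uniform* if the vectors of absolute values $|w^i|$, $i\in I$, are all proportional. The units of the activities and constraints can then be chosen so that every entry of $W$ is $\pm1$. A uniform subsystem is *odd* if, in these units, $W_{JK}W_{HK}^{-1}$ is an integer matrix for every nonsingular square submatrix $W_{HK}$.

Odd subsystems are modeled on the minimal matrices that fail to be totally unimodular, studied by Camion [3].

Let $(J,I)$ be a subsystem with $J\subseteq S$. For $x\in\bar x+L(S)$, the *target* $T_{JI}x$ is the unique point of $x+L(J)$ that satisfies the constraints $I$. The map $T_{JI}$ is affine and fixes $\bar x$. We use two facts about it.

First, suppose that the subsystem is divisional, that $x\in F$, and that the target is nonnegative. Then one turn leads to the target. Indeed, let the division concerned have prices $\pi_j(S)$ and $R=I$, and let it hold its activities in $S\setminus J$. By Lemma 1 the target is the only optimal outcome. We call this a *balancing turn*.

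Second, let $W_{HK}$ be nonsingular, with $K$ nonempty. Then $(J\setminus H,I\setminus K)$ is a smaller subsystem. Its space has dimension $|I|-|K|$. A vector of that space annihilated by $C^{I\setminus K}$ is a combination of the $w^i$, $i\in K$, that vanishes on $H$, and is therefore zero. If $x^*=T_{JI}x$ and $y\in L(J)$, the smaller subsystem sends $x^*+y$ to $x^*+P_{HK}y$, where

$$P_{HK}\,y=W_{JK}W_{HK}^{-1}y_H.\qquad\text{In particular,}\quad P_{si}\,y=(y_s/w^i_s)\,w^i.\tag{1}$$

**LEMMA 2.** *If a joint subsystem is not odd, there are a product $Q$ of maps $P_{HK}$, a response $w^i$ and an activity $s$ such that $|(Qw^i)_s|<|w^i_s|$.*

PROOF. If the subsystem is not uniform, then $|w^i_qw^l_s|<|w^i_sw^l_q|$ for some $i,l,s,q$, and $Q=P_{ql}$ will do. Suppose therefore that $W$ has entries $\pm1$ and that the conclusion fails. We show in three steps that the subsystem is odd.

*Step 1.* Let $G$ be the inverse of a submatrix $W_{BK}$ of order $n\ge2$. If $G_{is}\ne0$, then $W_{B-s,K-i}$ is nonsingular. Among the coordinates in $B$, the map $P_{B-s,K-i}$ changes only $y_s$, and it makes $\sum_{t\in B}G_{it}y_t=0$. We call this *solving row $i$ for $s$*.

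Put $\lambda_{is}=G_{is}W_{si}$. These are the relative gains of Bristol [2], and $\sum_i\lambda_{is}=1$. Solving row $i$ for $s$ multiplies coordinate $s$ of $w^i$ by $1-1/\lambda_{is}$. Hence every $\lambda_{is}\le\frac12$.

We claim that every *cross ratio* $\kappa=G_{is}G_{lt}/(G_{it}G_{ls})$ of four nonzero entries has $|\kappa|=1$. Suppose not. The four corresponding $\lambda$'s are then not all $\frac12$. Interchanging $s$ and $t$ if necessary, we have $\lambda_{is}+\lambda_{ls}<1$, so $\lambda_{hs}>0$ for a third row $h$. Interchanging $i$ and $l$ if necessary, we have $|\kappa|<1$.

Start from $w^h$ and solve row $h$ for $s$. Then alternately solve row $i$ for $t$ and row $l$ for $s$. Since rows $i$ and $l$ annihilate $w^h_B$, each such pair of steps multiplies $y_s-w^h_s$ by $\kappa$. After $2N$ pairs,

$$y_s=w^h_s\,(1-\kappa^{2N}/\lambda_{hs}).$$

For large $N$ this has absolute value less than one, a contradiction.

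*Step 2.* Call a vector *level* if its nonzero entries have equal absolute values. We show by induction on $n$ that the rows of every such $G$ are level. For $n=2$ all entries are $\pm\frac12$.

Let $n\ge3$. Eliminating column $s$ by means of row $i$, and deleting that row and column, turns $G$ into the inverse of $W_{B-s,K-i}$. The resulting rows are therefore level. A row with a zero entry is unchanged by an elimination in that column, so it is level.

Suppose that a row $g$ is not level. Then it has no zero entry. For any other row $g'$, divide $B$ into classes according to the ratio $g'_t/g_t$. There are at least two classes, and $g'-\rho g$ is level for each ratio $\rho$ that occurs. It follows that $|g|$ is constant on each class.

By Step 1 the nonzero ratios have equal absolute values. Hence there are either two classes, or three classes with ratios $\rho,-\rho,0$. In the latter case, since $g'\pm\rho g$ are level, $|g|$ is twice as large on the class with ratio $0$ as on the other two. In either case the set where $|g|$ is largest is a single class. As this holds for every $g'$, the columns of $G$ in that set are proportional, and the set has just one element $s$.

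If some $g'$ gave two classes, a combination of $g$ and $g'$ would be the unit vector at $s$. This is impossible, because both rows annihilate a third column of $W_{BK}$, which has no zero entry. Thus every $g'$ gives three classes and has $g'_s=0$. But then some $\lambda_{is}$ equals $1$, contradicting Step 1.

*Step 3.* Let $W_{HK}$ be nonsingular, let $q\in J\setminus H$, and put $a=W_{qK}W_{HK}^{-1}$. We must show that $a$ is integral.

Suppose first that row $q$ of $W$ is independent of the rows $H$. Then $W_{H+q,K+i}$ is nonsingular for some $i$, and row $i$ of its inverse is proportional to $(-a,1)$. By Step 2 the entries of $a$ are $0$ or $\pm1$.

Otherwise row $q$ is the combination of the rows $H$ with coefficients $a$. Since $L(J)$ is the direct sum of the $L_j(J)$, the support $H'$ of $a$ lies in the division of $q$. Choose $K'$ with $W_{H'K'}$ nonsingular, and choose $q'\in J$ in another division. Row $q'$ is independent of the rows $H'$. By the first case, the nonzero vector $b=W_{q'K'}W_{H'K'}^{-1}$ has entries $0,\pm1$.

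Take $s$ with $b_s\ne0$ and apply the first case again, with $H'-s+q$ in place of $H'$. The new coefficients $b_s/a_s$ and $b_t-b_sa_t/a_s$ must also be $0$ or $\pm1$. Hence $a_s=\pm1$ and every $a_t$ is an integer. Q.E.D.

We can now prove the main results. Theorem 2 supplies the cycle, Theorem 3 supplies the opening, and Theorem 4 shows how widely they apply.

**THEOREM 2.** (i) *If no subsystem with $J\subseteq S$ is odd, there is a cycle with the fixed prices $\pi_j(S)$ that decentralizes $\bar x$ locally. Each repetition at least halves the distance to $\bar x$.*

(ii) *Let $(J,I)$ be odd, and delete all other activities and global constraints from (M). For suitable right-hand sides the resulting problem has a single feasible solution, and no sequence of turns, with any prices, decentralizes it even locally.*

PROOF. (i) Let $\mathcal T$ be the closure of the set of finite products of maps $T_{JI}$ of divisional subsystems with $J\subseteq S$. It is closed under products and limits. We show by induction on $|I|$ that it contains $T_{JI}$ for every subsystem with $J\subseteq S$.

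For a joint subsystem take $Q,i,s$ from Lemma 2, and put $\kappa=(Qw^i)_s/w^i_s$. By (1),

$$(P_{si}Q)^nP_{si}=\kappa^nP_{si}\longrightarrow0 .$$

Thus $T_{JI}$ is a limit of products of maps of smaller subsystems, which completes the induction.

Now choose $I$ so that $(S,I)$ is a subsystem. Its map sends every point to $\bar x$. Some finite product of divisional maps therefore shrinks every distance to $\bar x$ by at least one half. When this product is repeated, all intermediate points stay within a fixed multiple of the initial distance. If that distance is small, they are positive on $S$, so each map is carried out by a balancing turn.

(ii) Use units in which $W$ has entries $\pm1$. Choose the right-hand sides so that the vector $\mathbf 1$ of ones is feasible. It is then the only feasible solution. Start from the plan $\mathbf 1+w^i/N$, with $N$ a large odd integer, and let the divisions always choose extreme optimal solutions. We claim that all components of $N(x-\mathbf 1)$ remain odd integers, which rules out convergence.

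Let $\mathbf 1+y$ be the plan after a turn. Then $y$ is a combination of the responses indexed by $K=I\setminus R$. This set is nonempty, because the activities of the other divisions have not moved and so $y\ne0$. By extremality, $y$ is determined among such combinations by the activities that were kept fixed or are now zero. Hence some set $H'$ of these activities has $W_{H'K}$ nonsingular.

The components of $Ny_{H'}$ are odd, each being unchanged or equal to $-N$. The integer matrix $W_{JK}W_{H'K}^{-1}$ sends $Ny_{H'}$ to $Ny$, and it sends $w^l_{H'}$ to $w^l$ for $l\in K$. Therefore $Ny\equiv w^l \pmod 2$, as claimed. Q.E.D.

Call a *submodel* any problem obtained from (M) by deleting activities and global constraints (possibly none) and choosing any objective and right-hand sides. By Theorem 2, *every optimal extreme point of every submodel can be decentralized locally if and only if (M) has no odd subsystem.*

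Far from the optimum a target may have negative components, and a division cannot then move to it. The next theorem overcomes this under a somewhat stronger condition.

**THEOREM 3.** *If no subsystem with $J\subseteq S$ is uniform, there is a repeated ordering that decentralizes $\bar x$. Every divisional problem that arises has a unique optimal solution, the prices are fixed during the cycle, and each cycle at least halves the distance to $\bar x$.*

PROOF. To begin, each division takes a turn with $R$ and $H$ empty and prices $\pi_j(J)$, where $J\subseteq S$ is the support of an extreme point of its feasible set. By Lemma 1 this leads from any plan to one definite plan in $F$. In view of Theorem 2, it remains to prove the following assertion and apply it with $J=S$.

*Let $(J,I)$ be a subsystem with $J\subseteq S$, let $x\in F$, and suppose that $x^*=T_{JI}x\ge0$. Then finite sequences of turns with unique solutions lead from $x$ to plans in $x+L(J)$ arbitrarily near $x^*$.*

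Observe first that if some plan in $x+L(J)$ has activity $s\in J$ at level zero, then one turn leads to such a plan. Let the division of $s$ hold its activities outside $J$, with $R$ empty. Its feasible set has an extreme point $\xi$ with $\xi_s=0$. By Lemma 1 this is the only optimum at the prices $\pi_j(\operatorname{supp}\xi)$. We call this *shutting down* $s$.

We use induction on $|I|$. There is nothing to prove if $I$ is empty. Otherwise there are three cases.

(a) *Some $s\in J$ has $x^*_s=0$.* Shut down $s$, and choose $i$ with $w^i_s\ne0$. By (1), the smaller subsystem $(J-s,I-i)$ now has target $x^*$, and the induction hypothesis applies.

(b) *$x^*$ is positive on $J$ and the subsystem is divisional.* One balancing turn suffices.

(c) *$x^*$ is positive on $J$ and the subsystem is joint.* On $L(J)$ use the norm

$$\|y\|=\max_{s\in J}|y_s|/x^*_s ,$$

so that $x^*+y$ is a plan whenever $\|y\|\le1$. Take responses $w^i,w^l$ whose absolute values are not proportional, and scale them to vectors $w,w'$ of norm one. After interchanging them if necessary, $|w_q|<|w'_q|$ for some $q$. Fix $\alpha$ with $|w_q/w'_q|<\alpha<1$, and choose $s$ with $|w_s|=x^*_s$. One of the plans $x^*\pm w$ has activity $s$ at zero, so we may shut down $s$. The current plan $x^*+y$ then satisfies

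$$|y_s|\le a\,x^*_s\tag{2}$$

with $a=1$.

Suppose that (2) holds with $0<a\le1$. The target of $(J-s,I-i)$ is $x^*+(y_s/w_s)w$. Its deviation from $x^*$ has norm at most $a$, so it is nonnegative. Coordinate $q$ of that deviation has absolute value less than $\alpha a|w'_q|$. By induction we can reach a plan $x^*+y'$ with $|y'_q|<\alpha a|w'_q|$.

From there, the target of $(J-q,I-l)$ is $x^*+(y'_q/w'_q)w'$. Its deviation has norm less than $\alpha a$, so it too is nonnegative. By induction we can reach a plan $x^*+y''$ with $\|y''\|<\alpha a$. Now (2) holds with $\alpha a$ in place of $a$. After $n$ such rounds the deviation has norm less than $\alpha^n$. Q.E.D.

**THEOREM 4.** (i) *Fix $A$ and any set of entries of $C$ that are required to be zero. For all values of the other entries outside the zero set of a nonzero polynomial, and hence for almost all values, no subsystem is uniform. The conclusion of Theorem 3 then holds for every objective, all right-hand sides and every optimal extreme point.*

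(ii) *If the constraint matrix of (M) is totally unimodular, every optimal extreme point is decentralized by a sequence of at most $p+2^m-1$ turns.*

PROOF. (i) Let $(J,I)$ be a joint subsystem for at least one admissible $C$. Write the determinant of $C^I$ on $L(J)$ in a basis made up of bases of the $L_j(J)$. Laplace expansion gives a partition of $I$ into sets $I_j$ such that $C^{I_j}$ is bijective on $L_j(J)$.

In each row of $I_j$, replace the coefficients of all divisions other than $j$ by zero. The new matrix is admissible, $(J,I)$ is still a subsystem, and each response now lies within one division. Two responses therefore have disjoint supports. So for suitable $i,l,s,q$ the rational function

$$(w^i_sw^l_q)^2-(w^i_qw^l_s)^2$$

of the free entries of $C$ is not identically zero. It vanishes whenever $(J,I)$ is uniform. The product of the numerators, over the finitely many pairs $(J,I)$, is the required polynomial.

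(ii) Given a subsystem, restrict the constraint matrix to the columns $J$. Keep the rows $I$ and a maximal independent set of divisional rows. The result is square, nonsingular and totally unimodular. Its inverse is then totally unimodular as well [13, Chapter 19], and the responses are among the columns of that inverse.

Two responses with the same support would be independent vectors with entries $\pm1$ on that support, and would have a minor equal to $\pm2$. Their supports therefore differ. In case (c) above we can thus choose $q$ with $w_q=0\ne w'_q$. If the first smaller target is reached exactly, the second is $x^*$ itself.

By induction, every nonnegative target is reached exactly in at most $n_{|I|}$ turns, where $n_0=0$ and $n_k=1+2n_{k-1}$. Adding the first $p$ turns gives the bound. Q.E.D.

The comparison with [9] is as follows. Kydland's condition depends both on the pattern of zeros and on which basis is optimal, and where it fails he falls back on preemptive goals. Theorem 4(i) allows every pattern of zeros and covers all bases at once. Every quantity in (P) is either a given right-hand side or the result of earlier decisions by the divisions.

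## 3. Application in Central Planning

To design a repeated ordering, the central unit must know the coefficients of the activities in $S$. The sets $R$ and $H$ of the cycle depend on nothing else. The opening also depends on $\bar x$, and one might suspect that it merely conveys goals in disguise. But goals have to be revised whenever the optimal use of resources changes. In the nondegenerate case, approximate knowledge of the right-hand sides is enough for a repeated ordering to converge to the exact optimum.

**THEOREM 5.** *Suppose that the columns $S$ of the constraint matrix form a square nonsingular matrix, and that no subsystem with $J\subseteq S$ is uniform. Then one and the same repeated ordering, prices included, decentralizes an optimal solution of (M) for all $(d_0,d_1,\dots,d_p)$ in a neighborhood of the given values.*

PROOF. For nearby right-hand sides, the basic solution $\bar x'$ with basis $S$ is near $\bar x$ and positive on $S$. It is optimal with the same dual solution, so Lemma 1 remains valid.

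Take an opening from Theorem 3 that ends within $\varepsilon$ of $\bar x$. We use the following result [13, §10.4]. For a fixed matrix and objective there is a constant $\beta$ such that, if right-hand sides $b$ and $b'$ both give finite optima, each optimal solution for $b'$ lies within $\beta\|b-b'\|$ of an optimal solution for $b$. The original turns have unique solutions. Hence the perturbed plans stay near the original ones, turn by turn, provided the turns remain feasible.

They do remain feasible. In the first $p$ turns $\bar x'_j$ is a feasible solution, and in a shutdown the current plan supplies one. A balancing turn occurs only in case (b), where its outcome is positive on $J$, so a slightly different correction in $L(J)$ is feasible too. For small perturbations the opening thus ends within $2\varepsilon$ of $\bar x'$.

Add one more turn for each division, with prices $\pi_j(S)$, nothing held, and $R$ such that $C^R$ is bijective on $L_j(S)$. Its equations have exactly one solution vanishing outside $S$, and this is within $O(\varepsilon)$ of $\bar x'_j$. For small $\varepsilon$ it is nonnegative, and so it is chosen. The plan now vanishes outside $S$ and is near $\bar x'$. The cycle acts on deviations from $\bar x'$ by the same linear maps as before. Q.E.D.

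The nested construction of Theorem 2 may give very long cycles. We can do better when the coupling is complete, which is the case farthest from triangularity.

Let $(S,I)$ be a subsystem and choose $r$ activities $B$ with $W_{BI}$ nonsingular. Then $G=W_{BI}^{-1}$ is the matrix of the constraints $I$ after the other activities in $S$ have been eliminated through the divisional constraints. Solving a row of $G$ for one activity is the map of a one-dimensional subsystem, and so takes a single turn.

**THEOREM 6.** *Suppose that $G$ has no zero entry and that the columns of $|G|$ are not all proportional. Let $\Delta\ge2$ bound the absolute values of the entries of $G$, of their reciprocals, and of the entries of $G^{-1}$. Let it also bound $1/(1-|\kappa|)$ for every cross ratio of $G$ with $|\kappa|<1$. Then a cycle of $O(r^3\Delta^5\log(r\Delta))$ turns decentralizes $\bar x$ locally, and each repetition at least halves $\max_{s\in B}|x_s-\bar x_s|$.*

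PROOF. Write $y=(x-\bar x)_B$ and use the maximum norm. Let $s,t$ be two columns of $|G|$ that are not proportional. We describe a *stage* that makes $y_s$ small while moving only $y_s$ and $y_t$. It uses the familiar device of obtaining translations as commutators of affine maps.

With the other coordinates fixed, row $i$ reads $y_t=f_i(y_s)$ for an invertible affine function $f_i$. Solving row $i$ for $t$ and then row $l$ for $s$ applies $f_l^{-1}f_i$ to $y_s$. Thus $\phi_i=f_1^{-1}f_i$ and its inverse each take two turns. Number the rows so that the slope $\kappa$ of $\phi_2$, which is a cross ratio, has $|\kappa|<1$.

Let $y^\circ$ satisfy rows 1 and 2 and agree with $y$ outside $s,t$. In the coordinate $z=y_s-y^\circ_s$ we have $\phi_2(z)=\kappa z$ and $\phi_i(z)=\kappa_iz+e_i$, where substitution gives

$$(Gy^\circ)_i=G_{it}G_{1s}e_i/G_{1t}.$$

The commutator $\phi_i\phi_2\phi_i^{-1}\phi_2^{-1}$ is the translation by $\tau_i=(1-\kappa)e_i$. It takes eight turns, as does its inverse. From $y^\circ_s=\sum_iW_{si}(Gy^\circ)_i$ we obtain

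$$-y^\circ_s=\sum_i\gamma_i\tau_i,\qquad \gamma_i=-\frac{W_{si}G_{it}G_{1s}}{(1-\kappa)G_{1t}} .$$

The $\gamma_i$ do not depend on $y$, and $|\gamma_i|\le\Delta^5$.

Take $N$ with $|\kappa|^{-N}\ge\Delta^5$. Successive rounding toward zero gives integers $a_{ik}$ with $|a_{ik}|\le1/|\kappa|\le\Delta^4$ such that

$$\Big|\gamma_i-\sum_{k=-N}^Na_{ik}\kappa^k\Big|\le|\kappa|^N .$$

For $k=N,N-1,\dots,-N$, apply $\phi_2$ and then translate by $\sum_ia_{ik}\tau_i$. Finally apply $\phi_2^{-N}$. This takes $O(rN\Delta^4)$ turns and sends $z$ to $\kappa^{N+1}z+\sum_{i,k}a_{ik}\kappa^k\tau_i$.

The minor of $G$ in rows $1,2$ and columns $s,t$ is at least $\Delta^{-3}$ in absolute value. Hence $|z|$ and the $|\tau_i|$ are at most $(r\Delta)^{O(1)}\|y\|$. The new $|y_s|$ is therefore at most $\eta\|y\|$, where $\eta=(r\Delta)^{O(1)}|\kappa|^N$. Some row holds after the last turn, so the new $|y_t|$ is at most $r\Delta^2$ times the largest of the other coordinates in absolute value.

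Now fix two columns $q,q'$ of $|G|$ that are not proportional. Every other column $s$ fails to be proportional to one of them. Run a stage for each such $s$, with $t$ equal to $q$ or $q'$. Finish with a stage for $s=q$, $t=q'$.

If $\eta\le1$, each stage multiplies $\|y\|$ by at most $r\Delta^2$. A coordinate that has been made small is not moved again. The whole cycle therefore multiplies $\|y\|$ by at most $\eta(r\Delta^2)^{r-1}$. Since $|\kappa|\le1-1/\Delta$, some $N=O(r\Delta\log(r\Delta))$ makes this at most $\frac12$. Feasibility near $\bar x$ follows as in Theorem 2. Q.E.D.

## 4. Numerical Examples

1\. We begin with Kydland's own example of failure [9, §4]:

$$\max\ x_1+x_2\quad\text{s. t.}\quad 0\le x_1,x_2\le1,\quad 2x_1+x_2\le\tfrac52,\quad x_1+2x_2\le\tfrac52 .$$

Division $j$ controls $x_j$ and the slack of the $j$th global constraint. The optimum is $(\frac56,\frac56)$. Let prices lead division 2 to $x_2=1$, and let the divisions then alternate, each balancing its own global constraint. They choose $\frac34,\frac78,\frac{13}{16},\frac{27}{32},\dots$, and the error is halved at every turn.

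No finite sequence of turns decentralizes this optimum. All nonzero minors in any problem (P) are $\pm1$ or $\pm2$. Starting from an integer plan, extreme solutions therefore always have powers of 2 as denominators. The limit in Theorem 3 cannot be avoided.

2\. The next example shows why activities must sometimes be held. Division 1 chooses $x_1,x_2,x_3\ge0$ with sum one, and division 2 chooses $x_4\ge0$. The global constraints are $x_i=a_ix_4$, $i=1,2,3$, with $a=(3,4,6)$. The only feasible solution has $x_4=\frac1{13}$. Open with $x_4=0$ and use the following cycle, in which $z$ is the level of $x_4$ at its start.

| Division | Balances | Holds | Result |
|---|---|---|---|
| 1 | 1, 3 | nothing | $(3z,\ 1-9z,\ 6z)$ |
| 2 | 2 | nothing | $(1-9z)/4$ |
| 1 | 1 | $x_3$ | $(3(1-9z)/4,\ (1+3z)/4,\ 6z)$ |
| 2 | 2 | nothing | $(1+3z)/16$ |

All turns are feasible, and each cycle multiplies the error $e=x_4-\frac1{13}$ by $\frac3{16}$.

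Suppose instead that nothing is ever held. Start from an integer plan and let extreme solutions be chosen. Denominators then contain only the primes 2 and 3, so neither division ever attains its part of the solution. If the plans converged, both divisions would take infinitely many turns, and eventually all levels would be positive. Division 1 would then have to balance at least two constraints at each turn, and division 2 at least one.

Between successive turns of division 1, the error $e$ would consequently either be unchanged or be multiplied by $-(13-a_i)/a_i$ for some $i$. These factors are at least $\frac76$ in absolute value, so convergence is impossible.

3\. Let three divisions choose $x_j\in[0,1]$ subject to the global constraints

$$x_1+x_2=1,\qquad x_1+x_2+x_3=\tfrac32,\qquad x_2+x_3=1 .$$

By Theorem 1 no single pass works, in any order. The matrix is totally unimodular, and five turns suffice. Prices give $x_1=0$. Division 2 balances the first constraint with $x_2=1$, and division 3 the second with $x_3=\frac12$. Division 2 then balances the third with $x_2=\frac12$, and division 1 the first with $x_1=\frac12$.

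4\. Finally, let two divisions choose $x_j\in[0,1]$ subject to $x_1+x_2=1$ and $x_1-x_2=0$. This is the simplest odd subsystem. From a corner of the square, every extreme solution of a turn is again a corner, and the solution $(\frac12,\frac12)$ is never approached. The exceptional set in Theorem 4(i) therefore cannot be removed.

## 5. Conclusion

Triangular structure is a requirement of the single pass. Once the divisions may revise part of their plans in turn, linear prices and an ordering decentralize almost every linear model in the limit, and every totally unimodular model in finitely many turns. For local convergence in a model and all its submodels, the only obstacle is an odd subsystem.

Some questions remain. When there are uniform subsystems but no odd ones, we have proved only local convergence. A particular optimum may be attainable in spite of an odd subsystem, since Theorems 1 and 6 do not exclude one, and we have not characterized all such cases. Finally, our polynomial bound covers only the cycle under the conditions of Theorem 6. We do not know how short a repeated ordering can be made in general.
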